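# Mollified Interaction Energies on Rectifiable Sets: Exact Conditions for Convergence and Sharp Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A target density can be sampled deterministically by minimizing a mollified interaction energy (MIE). Li, Liu, Korba, Yurochkin and Solomon proved that MIEs with positive definite mollifiers on full-dimensional domains Γ-converge to the χ² divergence plus one, and that their minimizers converge on compact domains. They left rectifiable domains and finite particle numbers open. We prove Γ-convergence on rectifiable sets of every dimension, and convergence of minimizers on unbounded sets, without positive definiteness. We assume one condition on Minkowski content and one on the tails of the target, and show that both are necessary for Gaussian, Laplace and Riesz mollifiers. In full dimension $n$, under mild regularity, minimizers at bandwidth $\epsilon$ are within $O(\epsilon)$ of the target. On compact domains, optimal $N$-particle configurations are within $O(\epsilon+1/(N\epsilon^n))$. Neither term can be improved in general.

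## 1 Introduction

Equality constraints place a target distribution on a set of lower dimension, which may be curved and may have corners or self-intersections. The sampling method of Li et al. (2023) is attractive here because it uses only ambient distances and values of the target density $p$. It minimizes
$$\mathcal E_\epsilon(\mu)=\iint \phi_\epsilon(x-y)\,(p(x)p(y))^{-1/2}\,d\mu(x)\,d\mu(y),$$
where $\phi_\epsilon$ concentrates at the origin as $\epsilon\to0$.

The justification of the method is their Theorem 3.6. If the domain is full-dimensional and the mollifiers are integrally strictly positive definite, then $\mathcal E_\epsilon$ Γ-converges to $\chi^2(\cdot\,\|\,\mu^*)+1$, where $\mu^*$ is the target. If the domain is also compact, the minimizers converge to $\mu^*$. No rate is given. Li et al. name the extension to $d$-rectifiable domains, and the accuracy attained with finitely many particles, as open problems.

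We address both. Theorem 3.3 extends their result to rectifiable sets, bounded or not, and needs no positive definiteness. The energy only has to be divided by a scalar, which does not affect minimizers and tends to one under the original hypotheses. For the standard mollifiers, the theorem determines exactly which rectifiable domains give Γ-convergence and exactly which targets give compactness. Theorem 4.1 lets the particle number and the bandwidth vary together. Theorem 4.2 gives error bounds, which Section 5 shows to be sharp.

The proof of Li et al. uses a nonnegative Fourier transform on a flat space. We work instead with the capacity associated with the mollifier, and use that the mollifier itself is nonnegative.

## 2 Related Works

**Mollified energies.** Besides their full-dimensional results, Li et al. (2023) remark that pointwise convergence of the energy extends to flat sets and spheres. Related regularizations underlie the blob methods of Carrillo et al. (2019) and Craig et al. (2023), which are set in full dimension. Sütő (2011) studies unweighted mean-field energies and shows that minimizers form microscopic patterns when the Fourier transform of the kernel changes sign. Theorem 4.2 shows that, for nonnegative kernels, such patterns do not worsen the order of the sampling error bound.

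**Short-range energies on rectifiable sets.** Borodachov et al. (2008; 2019) find the limiting distribution of minimizers of weighted hypersingular Riesz energies. Equality of Minkowski content and Hausdorff measure appears in that theory as a sufficient condition. Hardin et al. (2020) give a general framework for short-range functionals of $N$ points, including Γ-convergence. We borrow from these works the plan of passing from cubes to compact sets to bi-Lipschitz pieces, and of building recovery sequences from minimizers. Our kernels need not obey any scaling law, so passing to curved sets also requires the choice of a good scale (Proposition A.4).

**Maximum diversity.** For the kernel $e^{-|x-y|/\epsilon}$, our capacity is the maximum diversity of a rescaled set. Leinster and Roff (2021) call the limit of the optimizers the *uniform measure*. They identify it with normalized Lebesgue measure on compact sets of positive volume, and ask how it relates to Hausdorff measure in general. By Theorem 3.3, it is normalized Hausdorff measure on every compact $d$-rectifiable subset of $\mathbf R^n$ of positive $d$-dimensional measure.

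## 3 Mollified interaction energy on rectifiable sets

**Notation.** Fix integers $1\le d\le n$ and identify $\mathbf R^d$ with $\mathbf R^d\times\{0\}\subset\mathbf R^n$. We write $\mathcal L_k$ for Lebesgue measure, $\mathcal H_d$ for Hausdorff measure, and $v_k$ for the volume of the unit $k$-ball, with $v_0=1$. Let $D_t=[0,t]^d$, and let $\mathcal Q_r$ be the grid of half-open cubes of side $r$ in $\mathbf R^n$. For $A\subset\mathbf R^n$ with open $r$-neighborhood $A^r$, put
$$M_r(A)=\frac{\mathcal L_n(A^r)}{v_{n-d}\,r^{n-d}}.$$
Measures are nonnegative and Borel, $\|\nu\|$ is total mass, and $\mathcal P(A)$ is the set of probability measures on $A$. We write
$$I_\epsilon(\nu,\nu')=\iint\phi_\epsilon(x-y)\,d\nu(x)\,d\nu'(y),\qquad I_\epsilon(\nu)=I_\epsilon(\nu,\nu).$$

**Setup.** The domain $X\subset\mathbf R^n$ is closed and has locally finite $\mathcal H_d$ measure. Up to an $\mathcal H_d$-null set, it is covered by countably many Lipschitz images of $\mathbf R^d$. When $d=n$, every closed set has these properties. The density $p:X\to(0,\infty)$ is continuous with $\int_Xp\,d\mathcal H_d=1$, and the target is $\mu^*=p\,\mathcal H_d|_X$.

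### 3.1 Mollifiers

**Definition 3.1.** For $0<\epsilon\le1$, let $\phi_\epsilon:\mathbf R^n\to[0,\infty)$ be bounded, continuous and even, with $\phi_\epsilon(0)>0$. If $d<n$, let it also be a nonincreasing function of $|z|$. Set
$$e_\epsilon=\min_{\nu\in\mathcal P(D_1)}I_\epsilon(\nu)>0.$$
The family is *admissible* if, for every $\delta\in(0,1)$,
$$\sup_{\delta\le|z|\le1/\delta}\phi_\epsilon(z)=o(e_\epsilon)\qquad(\epsilon\to0).\tag{1}$$
It is the *dilation family* of $\phi$ if $\phi_\epsilon=\epsilon^{-d}\phi(\cdot/\epsilon)$.

The number $e_\epsilon$ depends on neither $X$ nor $p$.

**Proposition 3.2.** *Kernels as in Definition 3.1 satisfy (1) in each of the following cases.*

*(a) They are positive definite, $\int_{\mathbf R^d}\phi_\epsilon=1$, and for every $\delta>0$ the functions $\phi_\epsilon\mathbf 1_{|z|>\delta}$ tend to zero uniformly and in $L^1(\mathbf R^d)$. In this case $e_\epsilon\to1$.*

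*(b) They form a dilation family with $\phi(z)=o(|z|^{-d})$ at infinity. In this case $\inf_\epsilon e_\epsilon>0$.*

*(c) They are Riesz kernels $(|z|^2+\epsilon^2)^{-s_\epsilon/2}$ with arbitrary exponents $s_\epsilon\ge d$.*

### 3.2 Γ-convergence and convergence of minimizers

Put $W_\epsilon(x,y)=\phi_\epsilon(x-y)(p(x)p(y))^{-1/2}$ on $X\times X$, and $W_\epsilon=\infty$ elsewhere. For $\mu\in\mathcal P(\mathbf R^n)$ define
$$\mathcal E_\epsilon(\mu)=\iint W_\epsilon\,d\mu\,d\mu,\qquad \mathcal F_\epsilon=\mathcal E_\epsilon/e_\epsilon,\qquad \mathcal F(\mu)=\chi^2(\mu\,\|\,\mu^*)+1 .$$
Thus $\mathcal F(\mu)=\int(d\mu/d\mu^*)^2d\mu^*$ if $\mu\ll\mu^*$, and $\mathcal F(\mu)=\infty$ otherwise.

Γ-convergence refers to the weak topology. It means that $\liminf\mathcal F_\epsilon(\mu_\epsilon)\ge\mathcal F(\mu)$ whenever $\mu_\epsilon\to\mu$, and that every $\mu$ has a *recovery sequence* $\mu_\epsilon\to\mu$ with $\limsup\mathcal F_\epsilon(\mu_\epsilon)\le\mathcal F(\mu)$. The family is *equicoercive* if $\epsilon_k\to0$ and $\sup_k\mathcal F_{\epsilon_k}(\mu_k)<\infty$ imply that $\{\mu_k\}$ is tight.

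Our conditions on the domain and the target are
$$\lim_{r\to0}M_r(K)=\mathcal H_d(K)\quad\text{for every compact }K\subset X,\tag{M}$$
$$\lim_{R\to\infty}\limsup_{r\to0}S_r(R)=0,\qquad S_r(R):=r^d\sum_{Q\in\mathcal Q_r}\ \sup_{x\in Q\cap X,\ |x|>R}p(x),\tag{T}$$
where an empty supremum is zero.

**Theorem 3.3.** *Let $\{\phi_\epsilon\}$ be admissible.*

*(a) If (M) holds, then $\mathcal F_\epsilon$ Γ-converges to $\chi^2(\cdot\,\|\,\mu^*)+1$.*

*(b) If (T) holds, then $\{\mathcal F_\epsilon\}$ is equicoercive.*

*(c) If both hold, then $\inf\mathcal F_\epsilon\to1$, and $\mu_\epsilon\to\mu^*$ weakly whenever $\mathcal E_\epsilon(\mu_\epsilon)\le(1+o(1))\inf\mathcal E_\epsilon$.*

*(d) For the dilation family of a radial nonincreasing $\phi\in L^1(\mathbf R^n)$, the converses of (a) and (b) hold.*

The proof occupies Appendices A.2–A.5. Part (d) applies to Gaussian, Laplace and Riesz ($s>n$) mollifiers.

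A set is *$d$-rectifiable* if it is a Lipschitz image of a bounded subset of $\mathbf R^d$. Every compact $d$-rectifiable set $K$ satisfies $M_r(K)\to\mathcal H_d(K)$ (Federer, 1969, 3.2.39). Hence (M) and (T) hold on **every compact $d$-rectifiable domain**, which settles the first problem of Li et al.

When $d=n$, condition (M) is automatic. Comparing grids gives $2^{-n}r^nS_1(R)\le S_r(R)\le3^nS_1(R)$ for $r\le1$, so (T) becomes
$$\sum_{Q\in\mathcal Q_1}\sup_{Q\cap X}p<\infty.\tag{2}$$
By Proposition 3.2(a), Theorem 3.3 therefore contains Theorem 3.6 of Li et al. It also gives convergence of minimizers for unconstrained targets satisfying (2).

## 4 Finitely many particles and rates

For $\omega_N=(x_1,\dots,x_N)\in X^N$, let $\delta_{\omega_N}=N^{-1}\sum_i\delta_{x_i}$. The discrete MIE is $\mathcal E_\epsilon(\delta_{\omega_N})$, diagonal terms included. Let $\mathcal F_{\epsilon,N}$ equal $\mathcal F_\epsilon$ on these empirical measures and $\infty$ elsewhere.

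**Theorem 4.1.** *Let $\{\phi_\epsilon\}$ be admissible and suppose $\phi_\epsilon(0)/(N_\epsilon e_\epsilon)\to0$. Under (M), $\mathcal F_{\epsilon,N_\epsilon}$ Γ-converges to $\mathcal F$. If (T) also holds, the empirical measures of configurations whose energy is within a factor $1+o(1)$ of the discrete infimum converge to $\mu^*$.*

For the dilation families of Proposition 3.2(b), it suffices that $N_\epsilon\epsilon^d\to\infty$.

We measure errors in the bounded Lipschitz distance
$$\operatorname{BL}(\mu,\mu')=\sup\Big\{\int g\,d\mu-\int g\,d\mu' \;:\; g:\mathbf R^n\to[0,1]\text{ is 1-Lipschitz}\Big\}.$$
On compact $X$, the 1-Wasserstein distance is at most $\max(1,\operatorname{diam}X)\operatorname{BL}$.

For $d=n$, extend $p$ by zero outside $X$ and consider the condition
$$\int_{\mathbf R^n}\operatorname*{osc}_{B(x,t)}p\;dx\le Vt\qquad(0<t\le1),\tag{3}$$
where osc is the supremum minus the infimum over the open ball. It holds for Lipschitz densities on closures of bounded Lipschitz domains, and for Gaussian and Student densities on $\mathbf R^n$.

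**Theorem 4.2.** *Let $d=n$, assume (3), and let $\{\phi_\epsilon\}$ be the dilation family of any bounded, continuous, even, integrable $\phi\ge0$ with $\phi(0)>0$. Put*
$$\beta_\epsilon=\int\min(\epsilon|z|,1)\,\phi(z)\,dz,$$
*so that $\beta_\epsilon=O(\epsilon)$ if $\phi$ has a finite first moment. There is a constant $C$ depending only on $\phi$ such that, for all $\epsilon\le1$:*

*(a) $\mathcal E_\epsilon$ has minimizers, and every minimizer $\mu_\epsilon$ satisfies $\operatorname{BL}(\mu_\epsilon,\mu^*)\le C(1+V)\beta_\epsilon$.*

*(b) If $X$ is compact, then for every $N$, every minimizer $\omega_N$ of the discrete MIE satisfies*
$$\operatorname{BL}(\delta_{\omega_N},\mu^*)\le C\Big((1+V)\beta_\epsilon+\frac1{N\epsilon^n\min_Xp}\Big).$$

The energy need not be convex, and its minimizers need not be unique. With a finite first moment, the choice $\epsilon=N^{-1/(n+1)}$ gives error $O(N^{-1/(n+1)})$.

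For positive definite kernels, the same rates hold on smooth manifolds with the intrinsic dimension in place of $n$.

**Proposition 4.3.** *Let $X$ be a compact $d$-dimensional $C^2$ submanifold without boundary, and let $p$ be Lipschitz. Use the dilation family of a radial, nonincreasing, positive definite $\phi$ with $\int_{\mathbf R^d}(1+|z|)\phi<\infty$. Then continuous and discrete minimizers satisfy*
$$\operatorname{BL}(\mu_\epsilon,\mu^*)\le C\epsilon,\qquad \operatorname{BL}(\delta_{\omega_N},\mu^*)\le C\big(\epsilon+(N\epsilon^d)^{-1}\big),$$
*where $C$ depends on $X$, $p$ and $\phi$.*

Theorem 4.1 is proved in Appendix A.4, and the rates in Appendix A.6.

## 5 Examples

**Rectifiability up to a null set is not enough.** Let $d=1$, $n=2$, and
$$X=([0,1]\times\{0\})\cup\{(j2^{-k},2^{-k}):k\ge1,\ 0\le j\le2^k\}.$$
This set is compact and $\mathcal H_1(X)=1$. For $r=2^{-k}/3$, the $r$-discs around the points of height $2^{-k}$ are disjoint from each other and from the $r$-neighborhood of the segment. So $M_r(X)\ge1+\pi/6$. By Theorem 3.3(d), Γ-convergence to $\mathcal F$ fails even for Gaussian mollifiers.

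**The normalization is needed.** Take a dilation family with $\int_{\mathbf R^d}\phi=1$, and suppose $\hat\phi(\xi):=\int_{\mathbf R^d}\phi(z)\cos(2\pi\xi\cdot z)\,dz<0$ for some $\xi$. By the Riemann–Lebesgue lemma and dominated convergence, the density $1+\cos(2\pi\xi\cdot x/\epsilon)$ on $D_1$ has mass tending to $1$ and energy tending to $1+\hat\phi(\xi)/2$. Thus $\limsup e_\epsilon<1$.

**The term $\epsilon$ is sharp.** Let $X=[0,1]^n$, $p=1$ and $\phi(z)=\exp(-\sum_i|z_i|)$. On $[0,1]$, the probability measure
$$\frac{dx+\epsilon\delta_0+\epsilon\delta_1}{1+2\epsilon}$$
has constant potential for $e^{-|x-y|/\epsilon}$, as direct integration shows (see also Willerton, 2014). Its $n$-fold product $\mu_\epsilon$ has constant potential on $X$, so it minimizes the positive definite energy. Testing with $g(x)=\min(|x_1-\frac12|,1)$ gives $\operatorname{BL}(\mu_\epsilon,\mu^*)\ge\epsilon/(2+4\epsilon)$.

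**The term $1/(N\epsilon^n)$ is sharp.** Let $\phi(z)=\prod_i(1-|z_i|)_+$. Let $X$ be the union of $X_+=[0,1]^n$ and $X_-=X_++(2,0,\dots,0)$. For positive integers $k,m$, set
$$\epsilon=1/k,\qquad B=(k+1)^n,\qquad N=2mB,\qquad a=1/(4m),$$
and let $p=(1\pm a)/2$ on $X_\pm$. Both $V$ and $1/\min p$ are bounded uniformly in $m$, and the two cubes do not interact.

Suppose $X_+$ holds $uB$ particles, and let $c(t)$ count those with $t\in x_i+[0,\epsilon]^n$. Their pair sum is $\sum_{i,j}\phi_\epsilon(x_i-x_j)=\epsilon^{-2n}\int c^2$. The function $c$ is integer-valued, vanishes outside a cube of volume $B\epsilon^n$, and has mean $u$ on that cube. By Jensen's inequality, the pair sum is at least $\epsilon^{-n}Bh(u)$, where $h$ interpolates $u^2$ linearly between integers. Equality holds when the particles are spread as evenly as possible over the $B$ points of $\epsilon\mathbf Z^n\cap X_+$. The same applies to $X_-$.

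An optimal configuration therefore minimizes the convex function
$$u\mapsto\frac{h(u)}{1+a}+\frac{h(2m-u)}{1-a}.$$
At $u=m$, its left derivative is negative and its right derivative is $\frac{2m+1}{1+a}-\frac{2m-1}{1-a}>0$. So each cube receives exactly half of the particles, and
$$\operatorname{BL}(\delta_{\omega_N},\mu^*)\ge\frac a2\ge\frac1{4N\epsilon^n}.$$

## 6 Conclusion

Consistency of MIE minimization follows from conditions on the Minkowski content of the domain and the tails of the target. It requires neither flatness nor positive definiteness.

Three limitations remain. Our results concern global minimizers and near-minimizers, and say nothing about whether gradient descent finds them. The particle results need many particles within one interaction range, so they do not cover the very small bandwidths and modified diagonal used in the experiments of Li et al. Finally, on curved domains we obtain rates only for smooth manifolds and positive definite kernels.

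## A Detailed Analysis

### A.1 Preliminaries on mollifiers

*Proof of Proposition 3.2.* (a) Testing with Lebesgue measure on $D_1$ gives $e_\epsilon\le1$. Let $\nu\in\mathcal P(D_1)$, and let $\sigma$ be Lebesgue measure on $[-\delta,1+\delta]^d$. Positive definiteness gives
$$I_\epsilon(\nu)\ge\frac{I_\epsilon(\nu,\sigma)^2}{I_\epsilon(\sigma)}\ge(1+2\delta)^{-d}\Big(\int_{\mathbf R^d\cap B(0,\delta)}\phi_\epsilon\Big)^2.$$
Let $\epsilon\to0$ and then $\delta\to0$. Thus $e_\epsilon\to1$, and (1) follows.

For $r\le1$, split $D_1$ into $O(r^{-d})$ sets of diameter less than $r$. Cauchy–Schwarz gives
$$(\nu\times\nu)\{|x-y|<r\}\ge c_dr^d\qquad(\nu\in\mathcal P(D_1)).\tag{4}$$

(b) Choose $r_0\le1$ with $\phi\ge\phi(0)/2$ on $B(0,r_0)$. Then (4) with $r=r_0\epsilon$ bounds $e_\epsilon$ below. The decay of $\phi$ gives (1).

(c) The function $\phi_\epsilon\mathbf 1_{|z|<1}$ is a positive mixture of indicators of balls of radius at most one. So (4) gives $e_\epsilon\ge c\int_{\mathbf R^d\cap B(0,1)}\phi_\epsilon$. Since $s_\epsilon\ge d$,
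$$\frac{e_\epsilon}{\sup_{|z|\ge\delta}\phi_\epsilon}\ge c\int_{\mathbf R^d\cap B(0,\delta)}\Big(\frac{\delta^2+\epsilon^2}{|z|^2+\epsilon^2}\Big)^{d/2}dz\to\infty.\qquad\square$$

### A.2 Capacities of flat sets

For compact $K\subset\mathbf R^n$, define
$$J_\epsilon(\nu)=2\|\nu\|-I_\epsilon(\nu),\qquad \operatorname{cap}_\epsilon(K)=\sup\{J_\epsilon(\nu):\nu\text{ a finite measure on }K\}.$$
Optimizing over scalar multiples shows that $\operatorname{cap}_\epsilon(K)=1/\min_{\mathcal P(K)}I_\epsilon$ for nonempty $K$. Hence
$$\|\nu\|^2\le\operatorname{cap}_\epsilon(K)\,I_\epsilon(\nu)\qquad\text{for }\nu\text{ on }K.\tag{5}$$
Capacity is monotone and translation invariant. The supremum is attained, and any maximizer $\sigma$ satisfies $\|\sigma\|=I_\epsilon(\sigma)=\operatorname{cap}_\epsilon(K)$. We call $\sigma$ an *equilibrium measure* of $K$.

**Lemma A.1.** *If $A$ is a bounded Borel set and $I_\epsilon(\rho|_A)\le\rho(A)<\infty$, then*
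$$\rho(A)\le J_\epsilon(\rho|_A)\le\operatorname{cap}_\epsilon(\bar A).$$
*An equilibrium measure $\sigma$ satisfies $\phi_\epsilon*\sigma=1$ $\sigma$-a.e., and $\sigma(A)\le\operatorname{cap}_\epsilon(\bar A)$ for every such set $A$.*

*Proof.* The first claim follows from the definitions. Differentiating $J_\epsilon((1+t\mathbf 1_A)\sigma)$ at $t=0$ gives $I_\epsilon(\sigma|_A,\sigma)=\sigma(A)$ for every $A$. This identifies the potential. It also gives $I_\epsilon(\sigma|_A)\le\sigma(A)$, because $\phi_\epsilon\ge0$. $\square$

The next lemma averages over translates, a device familiar from thermodynamic limits (compare Graf and Schenker, 1995).

**Lemma A.2.** *For compact $A,B\subset\mathbf R^d$,*
$$\mathcal L_d(B)\operatorname{cap}_\epsilon(A)\le\mathcal L_d(A-B)\operatorname{cap}_\epsilon(B).$$

*Proof.* Let $\nu$ be a finite measure on $A$, and put $\nu_z=\nu|_{B+z}$ for $z\in\mathbf R^d$. Then $J_\epsilon(\nu_z)\le\operatorname{cap}_\epsilon(B)\mathbf 1_{A-B}(z)$. Also $\int\|\nu_z\|\,dz=\mathcal L_d(B)\|\nu\|$, and
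$$\int I_\epsilon(\nu_z)\,dz=\iint\phi_\epsilon(x-y)\,\mathcal L_d\big((x-B)\cap(y-B)\big)\,d\nu\,d\nu\le\mathcal L_d(B)I_\epsilon(\nu).$$
Integrate the bound on $J_\epsilon(\nu_z)$ and maximize over $\nu$. $\square$

**From here to the end of Appendix A.5, the family is admissible and we divide $\phi_\epsilon$ by $e_\epsilon$.** Thus $\operatorname{cap}_\epsilon(D_1)=1$, and $\mathcal F_\epsilon(\mu)=I_\epsilon(p^{-1/2}\mu)$ for $\mu\in\mathcal P(X)$.

For disjoint compact sets $K_1,\dots,K_m$, along any sequence $\epsilon\to0$,
$$\liminf\operatorname{cap}_\epsilon\Big(\bigcup_iK_i\Big)\ge\sum_i\liminf\operatorname{cap}_\epsilon(K_i).\tag{6}$$
To see this, discard the zero terms and fix $0<t_i<\liminf\operatorname{cap}_\epsilon(K_i)$. Eventually each $K_i$ carries a measure of mass $t_i$ and energy at most $t_i$. The mutual energies tend to zero by (1), so the sum of these measures has $J_\epsilon\ge\sum t_i-o(1)$.

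**Proposition A.3.** *For compact $K\subset\mathbf R^d$, $\operatorname{cap}_\epsilon(K)\to\mathcal L_d(K)$.*

*Proof.* The cube $D_1$ contains $k^d$ disjoint translates of $D_{1/(k+1)}$. By (6) along subsequences, $\limsup\operatorname{cap}_\epsilon(D_{1/(k+1)})\le k^{-d}$. Likewise $\liminf\operatorname{cap}_\epsilon(D_{k+1})\ge k^d$. Two applications of Lemma A.2 give
$$\frac{k^d\,\mathcal L_d(K)}{\mathcal L_d(D_{k+1}-K)}\le\liminf\operatorname{cap}_\epsilon(K)\le\limsup\operatorname{cap}_\epsilon(K)\le\Big(1+\frac1k\Big)^d\mathcal L_d(K-D_{1/(k+1)}).$$
Since $K$ is compact, both ends tend to $\mathcal L_d(K)$ as $k\to\infty$. $\square$

### A.3 Capacities of rectifiable sets

Suppose $d<n$, and write $\phi_\epsilon(z)=f_\epsilon(|z|)$. We decompose the kernel into scales. Define an atomless measure on $(0,1]$ and a normalized pair count by
$$dm_\epsilon(r)=r^d\,(-df_\epsilon(r)),\qquad P_r(\nu)=r^{-d}(\nu\times\nu)\{|x-y|<r\}.$$
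The layer-cake formula gives
$$\int P_r(\nu)\,dm_\epsilon(r)\le I_\epsilon(\nu)\le\int P_r(\nu)\,dm_\epsilon(r)+f_\epsilon(1)\|\nu\|^2.\tag{7}$$
By (1), $m_\epsilon([s,1])\le f_\epsilon(s)\to0$ for every $s\in(0,1]$. Applying (7) to Lebesgue measure on $D_1$ gives $1\le v_d\|m_\epsilon\|+o(1)$. Therefore
$$\liminf_{\epsilon\to0}m_\epsilon((0,s))\ge1/v_d\qquad(0<s\le1).\tag{8}$$

We use the following standard decomposition (Federer, 1969, 3.2.18). Given compact $K\subset X$, $L>1$ and $\delta>0$, there are finitely many disjoint compact sets $G_i\subset K$ and bijections $\psi_i:G_i\to A_i\subset\mathbf R^d$ such that $\psi_i$ and $\psi_i^{-1}$ are $L$-Lipschitz and $G=\bigcup G_i$ satisfies $\mathcal H_d(K\setminus G)\le\delta$. Call $G$ an *$(L,\delta)$-core* of $K$. It is $d$-rectifiable, so $M_r(G)\to\mathcal H_d(G)$.

**Proposition A.4.** *Let $d\le n$. Every compact $K\subset X$ satisfies $\liminf\operatorname{cap}_\epsilon(K)\ge\mathcal H_d(K)$. Under (M), $\operatorname{cap}_\epsilon(K)\to\mathcal H_d(K)$.*

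*Proof.* The case $d=n$ is Proposition A.3. Let $d<n$, and take an $(L,\delta)$-core $G$.

The map $x\mapsto\psi_i^{-1}(Lx)$ from $L^{-1}A_i$ to $G_i$ does not decrease distances. As $f_\epsilon$ is nonincreasing,
$$\operatorname{cap}_\epsilon(G_i)\ge\operatorname{cap}_\epsilon(L^{-1}A_i)\to L^{-d}\mathcal L_d(A_i)\ge L^{-2d}\mathcal H_d(G_i).$$
Apply (6), then let $\delta\to0$ and $L\to1$. This proves the lower bound.

Now assume (M). It suffices to show that if $\nu_\epsilon\in\mathcal P(K)$ and $I_\epsilon(\nu_\epsilon)\to E<\infty$ along a sequence, then $E\,\mathcal H_d(K)\ge1$. We may assume $I_\epsilon(\nu_\epsilon)\le E+1$. Fix $0<\eta<1/2$ and $0<\theta<t_0:=1/(2v_d)$.

*Step 1: choice of scale.* Let $H_\epsilon(r)=m_\epsilon((0,r])$. This function is continuous and, by (8), exceeds $t_0$ at $r=1$ for small $\epsilon$. So
$$\int_{\{\theta\le H_\epsilon\le t_0\}}\frac{dm_\epsilon}{H_\epsilon}=\log(t_0/\theta).$$
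Comparing with (7), we find $r_\epsilon$ such that
$$\theta\le H_\epsilon(r_\epsilon)\le t_0,\qquad H_\epsilon(r_\epsilon)P_{r_\epsilon}(\nu_\epsilon)\le\frac{E+1}{\log(t_0/\theta)}.\tag{9}$$
By (8), $r_\epsilon\to0$.

*Step 2: little mass lies far from the core.* Put
$$F(r)=\{x\in K:\operatorname{dist}(x,G)>\eta r\}.\tag{10}$$
For $s=\eta r/2$, the $s$-neighborhoods of $F(r)$ and $G$ are disjoint. By (M), $M_s(F(r))\le M_s(K)-M_s(G)\le2\delta$ for all small $r$. A maximal $\eta r$-separated subset of $F(r)$ therefore has at most $C\delta(\eta r)^{-d}$ points, where $C=C(n,d)$. So $F(r)$ splits into that many Borel sets of diameter at most $2\eta r<r$. By Cauchy–Schwarz,
$$\nu_\epsilon(F(r))^2\le C\delta\eta^{-d}P_r(\nu_\epsilon).$$
For $r\le r_\epsilon$ we have $F(r)\supset F(r_\epsilon)$. Integrating over $(0,r_\epsilon]$ against $m_\epsilon$ gives
$$\nu_\epsilon(F(r_\epsilon))\le a:=\Big(\frac{C\delta(E+1)}{\theta\eta^d}\Big)^{1/2}.\tag{11}$$

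*Step 3: flattening the remaining mass.* Let $\nu_i$ be the restriction of $\nu_\epsilon$ to $\{\operatorname{dist}(\cdot,G_i)\le\eta r_\epsilon\}$. These sets are disjoint for small $\epsilon$. Let $\pi_i$ be a Borel nearest-point map onto $G_i$, and put $\Lambda=L(1+2\eta)/(1-2\eta)$. Define $\tau_i$ as the image of $\nu_i$ under the random map
$$x\mapsto x'=\Lambda\psi_i(\pi_ix)+u,$$
where $u$ is uniform on the ball of radius $\eta r_\epsilon$ in $\mathbf R^d$.

If $r\ge r_\epsilon$ and $|x'-y'|<r$, then
$$|x-y|<(L/\Lambda)(1+2\eta)r+2\eta r=r.$$
Hence $P_r(\tau_i)\le P_r(\nu_i)$ for $r\ge r_\epsilon$.

If $r<r_\epsilon$, the event $|x'-y'|<r$ forces $|x-y|<r_\epsilon$, by the case just treated. Given $x$ and $y$, with independent noises, it has probability at most $(r/(\eta r_\epsilon))^d$. Hence $P_r(\tau_i)\le\eta^{-d}P_{r_\epsilon}(\nu_i)$ for $r<r_\epsilon$.

Since $\sum_iP_r(\nu_i)\le P_r(\nu_\epsilon)$, (7) and (9) yield
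$$\limsup\sum_iI_\epsilon(\tau_i)\le E+\frac{E+1}{\eta^d\log(t_0/\theta)}.\tag{12}$$

*Step 4: conclusion.* The measure $\tau_i$ lives on the closed $\eta r_\epsilon$-neighborhood of $\Lambda A_i$ in $\mathbf R^d$. Apply Proposition A.3 to fixed neighborhoods and then shrink them. The capacity of this set has upper limit at most $\Lambda^d\mathcal L_d(A_i)\le(\Lambda L)^d\mathcal H_d(G_i)$. By (11), $\sum_i\|\tau_i\|\ge1-a$. Now (5), Cauchy–Schwarz and (12) give
$$(1-a)_+^2\le(\Lambda L)^d\,\mathcal H_d(K)\Big(E+\frac{E+1}{\eta^d\log(t_0/\theta)}\Big).$$
This inequality no longer involves the core. Let $\delta\to0$, then $\theta\to0$, and finally $\eta\to0$ and $L\to1$. $\square$

### A.4 Γ-convergence and tightness

*Proof of Theorem 3.3(a).* **Lower bound.** Suppose $\mu_\epsilon\to\mu$ and $\mathcal F_\epsilon(\mu_\epsilon)\to E<\infty$ along a sequence. We may assume that all $\mu_\epsilon$ live on the closed set $X$, and then so does $\mu$. Fix $0\le g\in C_c(X)$, and put $h=g\sqrt p$ and $\nu_\epsilon=p^{-1/2}\mu_\epsilon$.

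Take a grid of cubes whose faces are $\mathcal H_d|_X$-null. Almost every translate of a grid has this property. Let $h_Q=\sup_{\bar Q\cap X}h$, which is nonzero for finitely many $Q$. Dropping interactions between different cubes and using (5),
$$2\int g\,d\mu_\epsilon-\mathcal F_\epsilon(\mu_\epsilon)\le\sum_Q\big(2h_Q\nu_\epsilon(Q)-I_\epsilon(\nu_\epsilon|_Q)\big)\le\sum_Qh_Q^2\operatorname{cap}_\epsilon(\bar Q\cap X).$$
Apply Proposition A.4 and then refine the grid. This gives
$$2\int g\,d\mu-E\le\int_Xh^2\,d\mathcal H_d=\int g^2\,d\mu^*.$$
Optimizing over multiples of $|g|$ shows that $|\int g\,d\mu|\le\sqrt E\,\|g\|_{L^2(\mu^*)}$ for all $g\in C_c(X)$. By Riesz representation, $\mu$ has a density with respect to $\mu^*$ whose squared $L^2(\mu^*)$ norm is at most $E$. That is, $\mathcal F(\mu)\le E$.

**Recovery sequences.** First let
$$\mu=\sqrt p\,\sum_{i=1}^ma_i\mathcal H_d|_{K_i}\tag{13}$$
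be a probability measure, with $a_i\ge0$ and disjoint compact $K_i\subset X$. Let $\sigma_{i,\epsilon}$ be equilibrium measures of $K_i$. By Lemma A.1 and Proposition A.4, their masses tend to $\mathcal H_d(K_i)$, and $\limsup\sigma_{i,\epsilon}(A)\le\mathcal H_d(A)$ for closed $A\subset K_i$. The portmanteau theorem gives $\sigma_{i,\epsilon}\to\mathcal H_d|_{K_i}$.

Let $\mu_\epsilon=Z_\epsilon^{-1}\sqrt p\sum_ia_i\sigma_{i,\epsilon}$, normalized to mass one. Then $Z_\epsilon\to1$ and $\mu_\epsilon\to\mu$. The cross terms in the energy vanish by (1), so
$$\mathcal F_\epsilon(\mu_\epsilon)\to\sum_ia_i^2\mathcal H_d(K_i)=\mathcal F(\mu).$$

Any $\mu$ with $\mathcal F(\mu)<\infty$ equals $u\sqrt p\,\mathcal H_d|_X$ with $u\ge0$ and $\int u^2d\mathcal H_d=\mathcal F(\mu)$. By inner regularity, $u$ is an $L^2$ limit of functions $\sum a_i\mathbf 1_{K_i}$ as above. After normalization, the corresponding measures (13) converge to $\mu$ in total variation, and their $\mathcal F$-values converge to $\mathcal F(\mu)$. A diagonal argument finishes the proof. $\square$

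*Proof of Theorem 3.3(b) and (c).* Let $\mu\in\mathcal P(X)$. For a cube $Q$, write $Q'=Q\cap X\cap\{|x|>R\}$ and $p_Q=\sup_{Q'}p$. Summing over nonempty $Q'$,
$$\mu\{|x|>R\}^2\le\Big(\sum_Qp_Q\Big)\Big(\sum_Q\frac{\mu(Q')^2}{p_Q}\Big).$$
If $d=n$, use unit cubes. Their closures have capacity one, so (5) gives
$$\mu\{|x|>R\}^2\le S_1(R)\,\mathcal F_\epsilon(\mu).\tag{14}$$
Under (T), equivalently (2), we have $S_1(R)\to0$, which gives tightness.

If $d<n$, use $\mathcal Q_{r/\sqrt n}$. Two points in one cube are at distance less than $r$, so
$$\mu\{|x|>R\}^2\le n^{d/2}S_{r/\sqrt n}(R)\,P_r(p^{-1/2}\mu).$$
Integrate over $(0,s)$ against $m_\epsilon$, use (7) and (8), and let $s\to0$. If $\mathcal F_{\epsilon_k}(\mu_k)\le E$ and $\epsilon_k\to0$, we obtain
$$\limsup_k\mu_k\{|x|>R\}^2\le v_dn^{d/2}E\,\limsup_{r\to0}S_r(R).$$
So (T) gives tightness, proving (b).

For (c), a recovery sequence for $\mu^*$ gives $\limsup\inf\mathcal F_\epsilon\le1$. Any sequence of near-minimizers is then tight by (b). By (a), each limit point has $\mathcal F\le1$. Since $\mathcal F\ge1$ with equality only at $\mu^*$, the limit point is $\mu^*$. The lower bound in (a) now gives $\inf\mathcal F_\epsilon\to1$. $\square$

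*Proof of Theorem 4.1.* The lower bound and equicoercivity follow from $\mathcal F_{\epsilon,N}\ge\mathcal F_\epsilon$. As above, it remains only to find recovery sequences for the measures (13).

For $N$ independent samples from a probability measure $\mu'$ on a compact set $K\subset X$,
$$\mathbb E\,\mathcal E_\epsilon(\delta_{\omega_N})\le\mathcal E_\epsilon(\mu')+\frac{\phi_\epsilon(0)}{N\min_Kp}.\tag{15}$$
Take for $\mu'$ the recovery measures $\mu_\epsilon$, which live on one compact set. Then $\limsup\mathbb E\,\mathcal F_\epsilon(\delta_{\omega_{N_\epsilon}})\le\mathcal F(\mu)$.

Since $\phi_\epsilon(0)\ge e_\epsilon$, we have $N_\epsilon\to\infty$. Chebyshev's inequality on a fine finite partition of the compact set shows that $\operatorname{BL}(\delta_{\omega_{N_\epsilon}},\mu)\to0$ in probability. For fixed $t>0$, Markov's inequality shows that the event $\mathcal F_\epsilon(\delta_{\omega_{N_\epsilon}})\le\mathcal F(\mu)+t$ has probability bounded away from zero for small $\epsilon$. So some configuration satisfies this bound and is within $t$ of $\mu$. Let $t\to0$ slowly. $\square$

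### A.5 Necessity of the two conditions

*Proof of Theorem 3.3(d).* Monotonicity and integrability give $\phi(z)=o(|z|^{-n})$ and $\int_{\mathbf R^d}\phi<\infty$. So the numbers $e_\epsilon$ by which we divided lie between two positive constants.

Call $\nu$ *$b$-sparse* if $\nu(Q)\le b\epsilon^d$ for all $Q\in\mathcal Q_\epsilon$. The suprema of $\phi$ over unit cubes are summable, again by monotonicity and integrability. Hence there is a bounded positive function $\Phi$ with $\Phi(T)\to0$ as $T\to\infty$ such that, for every $b$-sparse $\nu$,
$$\int_{|x-y|\ge T\epsilon}\phi_\epsilon(x-y)\,d\nu(y)\le b\,\Phi(T)\qquad(x\in\mathbf R^n,\ T\ge0).\tag{16}$$
By scaling, $\operatorname{cap}_\epsilon(\bar Q)\le b_0\epsilon^d$ for $Q\in\mathcal Q_\epsilon$, with $b_0$ independent of $\epsilon$. By Lemma A.1, all equilibrium measures are $b_0$-sparse.

**Equicoercivity implies (T).** Suppose (T) fails. Then there are $\alpha>0$, $R_k\to\infty$ and $\epsilon_k\to0$ with $S_{\epsilon_k}(R_k)>\alpha$. Choose a finite set $Y\subset X\cap\{|x|>R_k\}$, with at most one point per cube of $\mathcal Q_{\epsilon_k}$, such that $Z:=\sum_{y\in Y}p(y)>\alpha\epsilon_k^{-d}$. Put $\mu_k=Z^{-1}\sum_{y\in Y}p(y)\delta_y$. Using $2\sqrt{p(x)p(y)}\le p(x)+p(y)$ and (16),
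$$\mathcal F_{\epsilon_k}(\mu_k)\le Z^{-2}\sum_{x\in Y}p(x)\sum_{y\in Y}\phi_{\epsilon_k}(x-y)\le\Phi(0)/\alpha.$$
The measures $\mu_k$ escape to infinity, so equicoercivity fails.

**Γ-convergence implies (M).** We may assume $d<n$. We first show that Γ-convergence gives
$$\limsup\operatorname{cap}_\epsilon(K)\le\mathcal H_d(K)\qquad\text{for compact }K\subset X.\tag{17}$$
Suppose $\nu_\epsilon\in\mathcal P(K)$ and $I_\epsilon(\nu_\epsilon)\to E<\infty$, and pass to a weak limit $\nu$. Apply the Γ-lower bound to the normalizations of $\sqrt p\,\nu_\epsilon$. It gives $\nu=u\,\mathcal H_d|_K$ with $\int u^2d\mathcal H_d\le E$. By Cauchy–Schwarz, $1\le E\,\mathcal H_d(K)$, which proves (17).

Comparison with cores shows that $\liminf M_r(K)\ge\mathcal H_d(K)$ always holds. So if (M) fails, there are $K$, $\alpha>0$ and a sequence $r\to0$ with $M_r(K)\ge\mathcal H_d(K)+3\alpha$. Choose $\eta>0$ and then an integer $k$ such that
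$$(1+\eta)^{n-d}\mathcal H_d(K)\le\mathcal H_d(K)+\alpha,\qquad b_0\Phi(\eta k)\le\tfrac12.$$
Take any $(2,\delta)$-core $G$, and define $F(r)$ by (10). Since $K^r\subset G^{(1+\eta)r}\cup F(r)^r$, for small $r$ in the sequence we have
$$M_r(F(r))\ge M_r(K)-(1+\eta)^{n-d}M_{(1+\eta)r}(G)\ge\alpha.$$
Thus $F(r)$ meets at least $c\alpha r^{-d}$ cubes of $\mathcal Q_r$, where $c=c(n,d)>0$.

Put $\epsilon=r/k$. Let $\tau$ place mass $\epsilon^d$ at one point of $F(r)$ in each of these cubes. Then $\tau$ is $1$-sparse and $\|\tau\|\ge c\alpha k^{-d}$. If $\sigma$ is an equilibrium measure of $G$, (16) gives
$$I_\epsilon(\tau)\le\Phi(0)\|\tau\|,\qquad I_\epsilon(\tau,\sigma)\le\tfrac12\|\tau\|.$$
With $t=1/(2\Phi(0))$,
$$\operatorname{cap}_\epsilon(K)\ge J_\epsilon(\sigma+t\tau)\ge\operatorname{cap}_\epsilon(G)+\frac{c\alpha k^{-d}}{4\Phi(0)}.$$
The last term is independent of $\delta$, while $\liminf\operatorname{cap}_\epsilon(G)\ge\mathcal H_d(K)-\delta$ by Proposition A.4. For small $\delta$ this contradicts (17). $\square$

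### A.6 Rates of convergence

We now work under the hypotheses of Theorem 4.2. So $d=n$ and $\phi_\epsilon=\epsilon^{-n}\phi(\cdot/\epsilon)$, with no division by $e_\epsilon$. Lemmas A.1 and A.2 still apply, since they do not use (1). Define the capacity per unit volume
$$\gamma=\limsup_{R\to\infty}R^{-n}\operatorname{cap}_\epsilon(D_R).$$
It is independent of $\epsilon$, because $\operatorname{cap}_\epsilon(\epsilon K)=\epsilon^n\operatorname{cap}_1(K)$. Testing with Lebesgue measure and using Lemma A.2 gives $1/\|\phi\|_1\le\gamma\le C_0:=\operatorname{cap}_1(D_1)$.

The next two lemmas bound the variational problem from both sides with the same constant $\gamma$.

**Lemma A.5.** *If $a\ge0$ is bounded, Borel, and zero outside a compact set $B$, then*
$$\sup_{\nu\text{ on }B}\Big(2\int a\,d\nu-I_\epsilon(\nu)\Big)\ge\gamma\int a^2\,dx.$$
*Consequently $\inf\mathcal E_\epsilon\le1/\gamma$.*

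*Proof.* Let $\sigma_z$ be the translate by $z$ of an equilibrium measure of $D_R$. From $2a(x)a(y)\le a(x)^2+a(y)^2$ and Lemma A.1, we get $I_\epsilon(a\sigma_z)\le\int a^2d\sigma_z$. So the supremum is at least $\int a^2d\sigma_z$ for every $z$. The average of this quantity over $z\in B-D_R$ is
$$\frac{\operatorname{cap}_\epsilon(D_R)}{\mathcal L_n(B-D_R)}\int a^2\,dx.$$
Take the upper limit as $R\to\infty$.

For the last claim, take $a=\sqrt p\,\mathbf 1_B$ with $B\subset X$ compact. If $\nu\ne0$ lives on $B$, $Z=\int a\,d\nu$ and $\mu=a\nu/Z$, then
$$2Z-I_\epsilon(\nu)=2Z-Z^2\mathcal E_\epsilon(\mu)\le1/\mathcal E_\epsilon(\mu).$$
Hence $1/\inf\mathcal E_\epsilon\ge\gamma\mu^*(B)$. Let $B$ exhaust $X$. $\square$

**Lemma A.6.** *Every finite, compactly supported measure $\nu$ satisfies*
$$J_\epsilon(\nu)\le\gamma\int\min(1,2\phi_\epsilon*\nu)\,dx.$$

*Proof.* Translate $\nu$ into some cube $D_\ell$, and let $T=\int\min(1,2\phi_\epsilon*\nu)\,dx$. Fix $\alpha>0$ and put $m=\lfloor\alpha R^n\rfloor$.

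Translate $m$ copies of $\nu$ by independent uniform points of $D_R$. Two distinct copies have expected mutual energy at most $\|\nu\|^2\|\phi\|_1R^{-n}$. So for some choice of translations, their sum $\tilde\nu$ satisfies
$$J_\epsilon(\tilde\nu)\ge m\big(J_\epsilon(\nu)-\alpha\|\nu\|^2\|\phi\|_1\big).$$

We now fill in the space around these copies. Put $u=\phi_\epsilon*\tilde\nu$ and $a=(1-u)_+\mathbf 1_{D_{R+\ell}}$. For $\tau$ concentrated on $\{a>0\}$,
$$J_\epsilon(\tilde\nu+\tau)=J_\epsilon(\tilde\nu)+2\int a\,d\tau-I_\epsilon(\tau).$$
Restricting a measure to $\{a>0\}$ does not decrease the objective in Lemma A.5. That lemma therefore gives
$$\operatorname{cap}_\epsilon(D_{R+\ell})\ge J_\epsilon(\tilde\nu)+\gamma\int_{D_{R+\ell}}(1-u)_+^2\,dx.$$
We have $(1-u)_+^2\ge1-\min(1,2u)$, and $t\mapsto\min(1,2t)$ is subadditive on $[0,\infty)$. So the last integral is at least $(R+\ell)^n-mT$. Therefore
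$$\operatorname{cap}_\epsilon(D_{R+\ell})-\gamma(R+\ell)^n\ge m\big(J_\epsilon(\nu)-\alpha\|\nu\|^2\|\phi\|_1-\gamma T\big).$$
Divide by $R^n$ and let $R\to\infty$. The left side has upper limit zero, so the bracket is nonpositive. Let $\alpha\to0$. $\square$

Write $U_\mu(x)=\int W_\epsilon(x,y)\,d\mu(y)$. An upper bound on this potential is enough to control the error.

**Proposition A.7.** *If $\mu\in\mathcal P(X)$ satisfies $U_\mu\le\lambda$ $\mu$-a.e., then*
$$\operatorname{BL}(\mu,\mu^*)\le(\lambda\gamma-1)_++C(1+\lambda V)\beta_\epsilon,$$
*where $C$ depends only on $\phi$.*

*Proof.* Put $\rho=\mu/(\lambda p)$, a locally finite measure. For bounded Borel $A$, symmetry and the inequality $t+t^{-1}\ge2$ give
$$I_\epsilon(\rho|_A)\le\iint_{A\times A}\phi_\epsilon(x-y)\sqrt{\frac{p(y)}{p(x)}}\,d\rho(y)\,d\rho(x)\le\int_A\frac{U_\mu}\lambda\,d\rho\le\rho(A).$$
By Lemma A.1, $\rho(Q)\le C_0\epsilon^n$ for $Q\in\mathcal Q_\epsilon$. By Lemmas A.1 and A.6,
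$$\rho(A)\le\gamma\mathcal L_n(A)+2\gamma\int_{\mathbf R^n\setminus A}\phi_\epsilon*(\rho|_A)\,dx.$$
Let $f\ge0$ be bounded and Borel, with bounded support. Apply the last inequality to $A=\{f>t\}$ and integrate over $t>0$:
$$\int f\,d\rho\le\gamma\int f\,dx+2\gamma\iint\phi_\epsilon(z)\big(f(y)-f(y+z)\big)_+\,d\rho(y)\,dz.\tag{18}$$

Take $f=gp$, where $g:\mathbf R^n\to[0,1]$ is 1-Lipschitz with compact support. Then
$$\big(f(y)-f(y+z)\big)_+\le p(y)\min(|z|,1)+\big(p(y)-p(y+z)\big)_+.$$
Put $t=|z|+\sqrt n\,\epsilon$. If $x$ and $y$ lie in the same cube of $\mathcal Q_\epsilon$, then $y$ and $y+z$ lie in $B(x,t)$. For $t\le1$, summing over cubes and using (3) gives
$$\int\big(p(y)-p(y+z)\big)_+\,d\rho(y)\le C_0\int\operatorname*{osc}_{B(x,t)}p\;dx\le C_0Vt.$$
For $t>1$, the left side is at most $\int p\,d\rho=1/\lambda$. Multiplying (18) by $\lambda$ therefore gives
$$\int g\,d\mu\le\lambda\gamma\int g\,d\mu^*+2\gamma(2+\lambda C_0V)\int\phi_\epsilon(z)\min(|z|+\sqrt n\,\epsilon,1)\,dz.$$
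The last integral is at most $C\beta_\epsilon$, since $\beta_\epsilon\ge\epsilon\beta_1$. For a general test function $g$, apply this to $\min(g,(R-|x|)_+)$ and let $R\to\infty$. $\square$

*Proof of Theorem 4.2.* (a) Condition (3) gives $\int\sup_{B(x,1)}p\,dx\le1+V$, which implies (2). Inequality (14), whose proof does not use (1), then shows that the sublevel sets of $\mathcal E_\epsilon$ are tight. The kernel $W_\epsilon$ is nonnegative and lower semicontinuous, so a minimizer exists.

Let $\mu_\epsilon$ be any minimizer. Varying it to $(1+th)\mu_\epsilon$, with $h$ bounded and of mean zero, gives $U_{\mu_\epsilon}=\mathcal E_\epsilon(\mu_\epsilon)$ $\mu_\epsilon$-a.e. By Lemma A.5 this value is at most $1/\gamma$. Apply Proposition A.7 with $\lambda=1/\gamma$.

(b) Put $\mu=\delta_{\omega_N}$ and
$$b=\frac1N\max_{x\in X}W_\epsilon(x,x)=\frac{\phi(0)}{N\epsilon^n\min_Xp}.$$
By (15) and Lemma A.5, $\mathcal E_\epsilon(\mu)\le1/\gamma+b$. Moving $x_i$ to any $x\in X$ cannot lower the energy, so
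$$\frac1N\sum_{j\ne i}W_\epsilon(x_i,x_j)+\frac{W_\epsilon(x_i,x_i)}{2N}\le\frac1N\sum_{j\ne i}W_\epsilon(x,x_j)+\frac{W_\epsilon(x,x)}{2N}.$$
Since $W_\epsilon\ge0$, it follows that
$$U_\mu(x_i)\le U_\mu(x)+b\qquad(x\in X).\tag{19}$$
Integrating in $x$ against $\mu$ gives $U_\mu(x_i)\le1/\gamma+2b$. If $\gamma b\le1$, apply Proposition A.7 with $\lambda=1/\gamma+2b\le3/\gamma$. If $\gamma b>1$, the claim follows from $\operatorname{BL}\le1$. $\square$

*Proof of Proposition 4.3.* Normalize $\int_{\mathbf R^d}\phi=1$. Writing $X$ locally as a graph over its tangent planes and using compactness, we have, for all $y\in X$ and $r>0$,
$$\mathcal H_d(X\cap B(y,r))\le Cr^d,\qquad\big|\mathcal H_d(X\cap B(y,r))-v_dr^d\big|\le Cr^{d+1}.$$
The layer-cake formula and the finite first moment give, uniformly in $y$,
$$\int_X\phi_\epsilon(x-y)\,d\mathcal H_d(x)=1+O(\epsilon),\qquad\int_X|x-y|\,\phi_\epsilon(x-y)\,d\mathcal H_d(x)=O(\epsilon).$$
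The functions $g\sqrt p$, with $g$ a test function for BL, are uniformly Lipschitz. Hence, uniformly in $g$ and $y$,
$$\int W_\epsilon(x,y)g(x)\,d\mu^*(x)=g(y)+O(\epsilon).\tag{20}$$
Taking $g=1$ and using positive definiteness, every $\mu\in\mathcal P(X)$ satisfies
$$\mathcal E_\epsilon(\mu)\ge\frac{\big(\iint W_\epsilon\,d\mu\,d\mu^*\big)^2}{\mathcal E_\epsilon(\mu^*)}\ge1-C\epsilon.$$

For a continuous minimizer, varying toward $\delta_x$ gives $U_\mu(x)\ge\mathcal E_\epsilon(\mu)$ for all $x\in X$. In this case set $b=0$. For a discrete minimizer, the proof of (19) applies with $b=\phi(0)/(N\epsilon^d\min_Xp)$, and averaging over $i$ gives $U_\mu\ge\mathcal E_\epsilon(\mu)-b$ on $X$. In both cases, (20) yields
$$\int g\,d\mu\ge\int gU_\mu\,d\mu^*-C\epsilon\ge\int g\,d\mu^*-C'\epsilon-b.$$
Replacing $g$ by $1-g$ and taking the supremum proves both bounds. $\square$
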